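\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,microtype}
\usepackage{mathtools,amssymb,amsthm,bm,enumitem,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dtrj}{\bar{\mathcal{D}}^{\mathrm{train}}}
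\newcommand{\Dtej}{\bar{\mathcal{D}}^{\mathrm{test}}}
\newcommand{\Dtr}{\mathcal{D}^{\mathrm{train}}}
\newcommand{\Dte}{\mathcal{D}^{\mathrm{test}}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\SMAE}{\mathsf{SMAE}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\title{Minimizing Shift Multiaccuracy:\\ The Computational Price of Optimal Domain Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shift multiaccuracy determines the best guarantee available in unsupervised domain adaptation. If $V$ is the minimum shift multiaccuracy error and $\lambda$ is the optimum joint error, then an unbounded learner can guarantee test error $V+\lambda$, and $V$ cannot be replaced by a smaller number. Known efficient learners do not compete with this benchmark. They may reject any test distribution outside a prescribed family, even when $V=0$.

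We determine how close to this benchmark one can get in polynomial time, for homogeneous halfspaces under isotropic log-concave training marginals. For \emph{every} test distribution and arbitrary labels, our algorithm achieves test error $V+O(\sqrt{V\lambda}+\lambda)+\eps$, and it certifies this bound from unlabeled test data. We also prove that the term $\sqrt{V\lambda}$ is necessary. Improving it by more than a constant factor is NP-hard, even for noiseless Gaussian training data and with no restriction on the form of the hypothesis.

As a consequence, we obtain an efficient testable learner that rejects a test distribution only if no hypothesis has small shift multiaccuracy error on it. The algorithm extends to balanced general halfspaces and, as a post-processing step, to intersections of halfspaces.
\end{abstract}

\section{Introduction}

A classifier is often deployed on a population that differs from the one it was trained on. Some of these shifts make reliable prediction impossible, while others are harmless even though the two populations are easy to tell apart. The information-theoretic theory of domain adaptation distinguishes the two cases through discrepancy distances \cite{MMR09,BBC10}, but these are NP-hard to compute \cite{CKK24}. The computational theory therefore lets the learner reject the test distribution \cite{KSV24a,KSV24b,CKK24} or abstain on test points \cite{GKKM20,GSSV24,CGK26}. Its efficient algorithms are guaranteed to give a useful answer only when the test marginal is close to the training marginal in total variation, or satisfies prescribed regularity conditions.

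Stavropoulos \cite{Sta26} recently introduced \emph{shift multiaccuracy}, a benchmark that measures exactly how harmful a shift is. He observed that it involves no test labels, so that a learner could in principle minimize it. We study this minimization problem for an arbitrary test distribution. For halfspaces, we give a polynomial-time algorithm and an NP-hardness result that match up to constant factors.

\paragraph{Unsupervised Domain Adaptation}
The learner sees labeled samples from a distribution $\Dtrj$ over $\X\times\{\pm1\}$, and unlabeled samples from the marginal $\Dte$ of a second distribution $\Dtej$. For a concept class $\F$, we write $\err(f)=\Pr_{\Dtrj}[y\ne f(\x)]$. The optimum joint error, and the shift multiaccuracy error of a randomized hypothesis $h$, are
\[
\lambda=\inf_{f\in\F}\Bigl(\err(f)+\Pr_{\Dtej}[y\ne f(\x)]\Bigr),\qquad
\SMAE(\F,h)=\sup_{f\in\F}\Bigl(\Pr_{h,\Dte}[h(\x)\ne f(\x)]-\err(f)\Bigr).
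\]
They are related as follows.

\begin{proposition}[{\cite[Proposition A.1]{Sta26}}]\label{prop:source}
For every $h$, the quantity $\SMAE(\F,h)$ equals the supremum of $\Pr_{h,\Dtej}[y\ne h(\x)]-\lambda$ over all labeled distributions $\Dtej$ with marginal $\Dte$.
\end{proposition}

Let $V=\max\{0,\inf_h\SMAE(\F,h)\}$, where $h$ ranges over all randomized hypotheses. Then $V+\lambda$ is the optimal guarantee for the given pair of distributions, and $V$ plays the role that $\opt$ plays in agnostic learning. The definition of $V$ involves a maximization of the zero-one loss under an arbitrary distribution, which is intractable in general. This raises the question: \emph{how close to $V+\lambda$ can a polynomial-time learner get, with no assumption on the test distribution?}

There is a simple baseline. By the triangle inequality, any $\hat f\in\F$ with training error $O(\opt)$ has test error at most $2V+O(\lambda)$. This bound is no better than random guessing once $V\ge1/4$. More importantly, a user of $\hat f$ does not know $V$, and so cannot tell whether the bound is close to $0$ or close to $1$.

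\paragraph{The Price of Efficiency}
Let $\F$ be the class of homogeneous halfspaces over $\R^d$, and let the training marginal be isotropic log-concave. Our algorithm (Theorem~\ref{thm:main}) runs in time $\poly(d/\eps)$ and uses $O(d/\eps^2)$ test samples. It outputs a hypothesis $h$ and a number $v$ such that
\[
v\le V\qquad\text{and}\qquad \Pr_{h,\Dtej}[y\ne h(\x)]\le v+O\bigl(\sqrt{v\lambda}+\lambda\bigr)+\eps .
\]
The number $v$ is a certificate in both directions. It bounds the damage that the shift does to $h$, and it shows that no other hypothesis could have avoided this damage. The only unobserved quantity in the bound is $\lambda$.

The term $\sqrt{V\lambda}$ is absent from the information-theoretic bound, but efficient algorithms cannot avoid it (Theorem~\ref{thm:hard}). Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, the best worst-case guarantees are therefore
\[
\underbrace{V+\lambda}_{\text{unbounded time}}\qquad\text{and}\qquad
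\underbrace{V+\Theta\bigl(\sqrt{V\lambda}+\lambda\bigr)}_{\text{polynomial time}} .
\]
The NP-hardness result of \cite{CKK24} concerns computing a discrepancy. It leaves open whether one can predict optimally without computing it. Our lower bound applies to prediction itself and allows any efficiently evaluable hypothesis. For ordinary agnostic learning, NP-hardness results of this kind face known barriers \cite{ABX08}.

\paragraph{Agnostic TDS Learning}
In testable learning with distribution shift (TDS learning) \cite{KSV24a}, the learner may reject, but it must accept when the two marginals coincide. For homogeneous halfspaces, error $O(\lambda)+\eps$ is achievable in polynomial time \cite{KSV24a}. Under Gaussian training marginals, error $\lambda+\eps$ is achievable in time $d^{\tilde O(1/\eps^2)}$ \cite{Sta26}. Tolerant learners must also accept test marginals that are close in total variation \cite{GSSV24,CGK26}. Universal learners must accept those that are concentrated and anti-concentrated \cite{CKK24}. Each of these conditions is sufficient for a shift to be harmless, and none is necessary. We ask: \emph{is there an efficient TDS learner that rejects only harmful shifts?}

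Comparing $v$ to a threshold gives such a learner (Corollary~\ref{cor:tds}). The same algorithm gives a selective classifier whose abstention rate is bounded in terms of $V$ (Corollary~\ref{cor:abstain}). The closest earlier result is due to Kalai and Kanade \cite{KK21}, who choose where to abstain by solving a minimax problem over the version space. For classification, their algorithm needs realizable labels and an oracle for empirical risk minimization.

\paragraph{Techniques and Their Origins}
We first learn a halfspace $\hat\w$ from the training data. A competitor $\hat\w+\bu$ can change the label of $\x$ only if $|\bu\cdot\z|\ge1$, where $\z=\x/|\hat\w\cdot\x|$. We relax $\bu\bu^\top$ to a positive semidefinite matrix, and we round the matrix to a random perturbation $\bu$ with heavy tails. The labels of the affected test points then become nearly uniform, which gives a lower bound on $V$. Heavy tails are affordable because shift multiaccuracy charges a competitor only \emph{linearly} in its training error. Our hypothesis guesses at random on the affected points, and we show that a single matrix handles competitors at all distances from $\hat\w$.

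Passing from tail bounds in every direction to a second moment bound on a large subset is the idea behind Nikishin--Maurey factorization \cite{Nik70,Mau74}. It is used in robust statistics \cite{SCV18}, including in the form of Gaussian rounding \cite{DL22,HLZ20}. Spectral tests on bands around a halfspace appear in testable learning \cite{DKK23,GKSV23}. These arguments lose constant factors in probability mass, whereas we need the leading constant to be exactly $1$. The use of randomized hypotheses to obtain optimal constants follows \cite{Bla26,Sta26}. Our lower bound uses the label cover machinery of \cite{GRSW16,BRS17}. We combine it with an asymmetric dictatorship test and a test distribution on which any near-optimal hypothesis reveals whether the instance is satisfiable.

\section{Preliminaries}

\paragraph{Notation}
Vectors are bold, $\|\cdot\|$ is the Euclidean norm, $(a)_+=\max\{a,0\}$, and $\sign(0)=1$. We assume $d\ge2$. A homogeneous halfspace is a function $\sign(\w\cdot\x)$ with $\w\ne0$. The training marginal is $\Dtr$, and $\opt=\inf_{f\in\F}\err(f)$. The letter $g$ denotes a standard Gaussian variable, and the letters $M,N$ denote positive semidefinite matrices. Running times of our algorithms count arithmetic operations.

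\paragraph{Log-Concave Distributions}
Some assumption on the training marginal is needed, since distribution-free TDS learning of halfspaces is as hard as learning DNF formulas \cite{KPSV26}. We use two known results.

\begin{fact}[\cite{LV07,KLT09}]\label{fact:lc}
For every $n$ there is $A=A(n)$ with the following property. The marginal of an isotropic log-concave distribution on any $n$-dimensional subspace has a log-concave density $\mu$, with $\mu(\x)\le Ae^{-\|\x\|/A}$ for all $\x$ and $\mu(\x)\ge1/A$ for $\|\x\|\le1/A$.
\end{fact}

In particular, two homogeneous halfspaces at angle $\theta$ disagree with probability $\Theta(\theta)$.

\begin{theorem}[\cite{ABL17,Zhe26}]\label{thm:train}
Let $\Dtr$ be isotropic log-concave, and let $\F$ be the class of homogeneous halfspaces \cite{ABL17} or of all halfspaces \cite{Zhe26}. There is an algorithm that runs in time $\poly(d/\eps,\log(1/\delta))$ and, with probability at least $1-\delta$, outputs $\hat f\in\F$ with $\err(\hat f)\le O(\opt)+\eps$.
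\end{theorem}

\section{Our Framework}

We allow a weight $\alpha$ on the training error. The case $\alpha=1$ is the benchmark of \cite{Sta26}.

\begin{definition}[Optimum Shift Error]\label{def:V}
For $\alpha\ge1$, we define
\begin{gather*}
\SMAE_\alpha(\F,h)=\sup_{f\in\F}\Bigl(\Pr_{h,\Dte}[h(\x)\ne f(\x)]-\alpha\,\err(f)\Bigr),\\
V_\alpha=\Bigl(\inf_h\SMAE_\alpha(\F,h)\Bigr)_+,\qquad
\lambda_\alpha=\inf_{f\in\F}\Bigl(\alpha\,\err(f)+\Pr_{\Dtej}[y\ne f(\x)]\Bigr)\le\alpha\lambda .
\end{gather*}
\end{definition}

We always have $V_\alpha\le V\le d_{\mathrm{TV}}(\Dtr,\Dte)$, as one sees by letting $h(\x)$ follow the conditional distribution of the training label. However, $V_\alpha$ can vanish for shifts that are large in total variation. For homogeneous halfspaces and any two isotropic log-concave marginals, the best training halfspace shows that $V_\alpha=0$ for a universal constant $\alpha$.

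Our algorithm needs only one property of the class and the training marginal. Near the trained classifier, disagreement must behave like Euclidean distance between parameters.

\begin{definition}[Euclidean Chart]\label{def:chart}
Let $\hat f\in\F$, let $L\ge2$, and write $\Delta(f)=\Pr_{\Dtr}[f(\x)\ne\hat f(\x)]$. An $L$-chart at $\hat f$ is a pair of efficiently computable maps $s:\X\to\R$ and $\psi:\X\to\R^p$ such that $\hat f=\sign(s)$ and the following hold.
\begin{enumerate}[label=\textnormal{(E\arabic*)},leftmargin=7ex]
\item If $\|\bu\|\le1/L$, then $f_\bu:=\sign(s+\bu\cdot\psi)$ lies in $\F$ and $\Delta(f_\bu)\le L\|\bu\|$.
\item For every $f\in\F$ with $\Delta(f)<1/L$ there is $N_f\succeq0$ with $\sqrt{\tr N_f}\le L\Delta(f)$, such that every $\x$ with $f(\x)\ne\hat f(\x)$ satisfies $\psi(\x)\ne0$ and $\psi(\x)^\top N_f\psi(\x)\ge s(\x)^2$.
\end{enumerate}
\end{definition}

The definition places no condition on the test marginal.

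\begin{proposition}\label{prop:homog}
If $\F$ is the class of homogeneous halfspaces and $\Dtr$ is isotropic log-concave, then every $\hat f\in\F$ has an $O(1)$-chart with $p=d$.
\end{proposition}

\begin{proof}
Let $\hat\w$ be the unit normal of $\hat f$, and take $s(\x)=\hat\w\cdot\x$ and $\psi(\x)=\x$. If $\|\bu\|\le1/2$, then the angle between $\hat\w$ and $\hat\w+\bu$ is at most $2\|\bu\|$, which gives (E1). If $f$ has unit normal $\w$, put $\bu=\w-\hat\w$ and $N_f=\bu\bu^\top$. The norm $\|\bu\|$ is at most the angle between $\w$ and $\hat\w$, which is $O(\Delta(f))$. Disagreement at $\x$ forces $\x\ne0$ and $|\bu\cdot\x|\ge|\hat\w\cdot\x|$. This gives (E2).
\end{proof}

\subsection{Domain Adaptation}

For a function $\omega:\X\to[0,1]$, let $h_\omega$ be the hypothesis that outputs $\hat f(\x)$ with probability $\omega(\x)$, and a uniformly random sign otherwise. We now state our two main results.

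\begin{theorem}[Upper bound]\label{thm:main}
Let $\F$ be the class of homogeneous halfspaces over $\R^d$. Let $\Dtrj$ have an isotropic log-concave marginal and arbitrary labels, and let $\Dte$ be arbitrary. There is an algorithm that, given $\alpha\ge1$ and $\eps,\delta\in(0,1)$, runs in time $\poly(d\alpha/\eps,\log(1/\delta))$, uses $O((d+\log(1/\delta))/\eps^2)$ test samples, and outputs a hypothesis $h_\omega$ and a number $v$. With probability at least $1-\delta$, we have $0\le v\le V_\alpha$ and, simultaneously for all $\Dtej$ with marginal $\Dte$,
\[
\Pr_{h_\omega,\Dtej}[y\ne h_\omega(\x)]\le v+O\bigl(\sqrt{v\lambda_\alpha}+\lambda_\alpha\bigr)+\eps .
\]
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:hard}
There is a universal constant $c>0$ such that the following holds for all rational constants $0<\nu\le1/4$ and $0<t\le c\nu$. Let $\F$ be the class of homogeneous halfspaces. Consider instances in which $\Dtr$ is the standard Gaussian, the training and test labels are each given by a member of $\F$, $V\le\nu$, and $\lambda\le t$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time algorithm outputs, with probability at least $0.99$ on each such instance, an efficiently evaluable randomized hypothesis with test error at most
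\[
V+c\sqrt{\nu t}.
\]
This holds even if the algorithm is given explicit descriptions of $\Dtrj$ and $\Dte$.
\end{theorem}

Together they settle the tradeoff between the two terms of the benchmark.

\begin{corollary}\label{cor:tight}
Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$, and consider the setting of Theorem~\ref{thm:main} with $\alpha=1$.
\begin{enumerate}
\item For rational constants $\nu,t\in(0,1/4]$, the smallest excess error over $V$ that can be guaranteed in polynomial time, on all instances with $V\le\nu$ and $\lambda\le t$, is $\Theta(\sqrt{\nu t}+t)$.
\item For small $\gamma>0$, the smallest $K$ such that error $(1+\gamma)V+K\lambda+\eps$ is achievable in polynomial time for every constant $\eps>0$ is $\Theta(1/\gamma)$.
\item For some constant $\eps>0$, no polynomial-time algorithm finds $h$ with $\SMAE(\F,h)\le V+\eps$.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:main} and the AM--GM inequality. The first lower bound is Theorem~\ref{thm:hard} when $t\le c\nu$. Otherwise $\sqrt{\nu t}=O(t)$. In that case, take equal marginals and noiseless training labels, and flip each test label with probability $t$. Then $V=0$, $\lambda\le t$, and every hypothesis has error at least $t$.

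For the second lower bound we may assume $K\ge1$. Take $\nu=1/4$ and $t$ close to $\gamma\nu/K$. The excess error is then about $2\gamma\nu+\eps$, which is below $c\sqrt{\nu t}$ if $K<c^2/(4\gamma)$ and $\eps$ is small. For the third item, such an $h$ has error at most $V+t+\eps$ by Proposition~\ref{prop:source}, and $t+\eps\le c\sqrt{\nu t}$ for suitable small constants $t$ and $\eps$.
\end{proof}

\paragraph{Computational Complexity Upper Bounds}
We derive Theorem~\ref{thm:main} from a post-processing result that holds for every concept class and uses no labels.

\begin{theorem}\label{thm:post}
Suppose we are given an $L$-chart at $\hat f\in\F$, a number $\eta\ge\err(\hat f)$, parameters $\alpha\ge1$ and $\eps,\delta\in(0,1)$, and $O((p+\log(1/\delta))/\eps^2)$ samples from $\Dte$. In time $\poly(p/\eps,\log(1/\delta))$, apart from evaluations of the chart, we can find a number $v$ and an efficiently evaluable $\omega:\X\to[0,1]$ such that the following hold with probability at least $1-\delta$.
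\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=6ex]
\item $0\le v\le V_\alpha$.
\item $\E_{\Dte}[1-\omega]\le2v+\eps$.
\item For every $f\in\F$, writing $e_f=\alpha L^2(\err(f)+\eta)$, we have
\[
\E_{\Dte}\bigl[\omega\cdot\one\{\hat f\ne f\}\bigr]\le O\bigl(\sqrt{v\,e_f}+e_f\bigr)+\eps .
\]
\end{enumerate}
\end{theorem}

Let $\kappa$ be a sufficiently small constant multiple of $\eps$, and let $B=\sqrt p/\kappa^2$. We define
\begin{equation}\label{eq:z}
\z(\x)=\frac{\psi(\x)}{\max\{8\alpha L|s(\x)|,\ \|\psi(\x)\|/B\}},\qquad q_M(\x)=\z(\x)^\top M\z(\x),
\end{equation}
with $\z(\x)=0$ if $\psi(\x)=0$. Note that $\|\z(\x)\|\le B$. Our relaxation is
\[
\Phi(M)=\E_{\Dte}[\varphi(q_M)],\qquad\text{where }\varphi(q)=1-(1-q)_+^2 .
\]
On $[0,\infty)$, the function $\varphi$ is concave and nondecreasing, equals $1$ for $q\ge1$, and satisfies $\varphi(q)\le\min\{1,2q\}$. Its derivative $\varphi'(q)=2(1-q)_+$ is $2$-Lipschitz.

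The first lemma turns any matrix $M$ into a lower bound on $V_\alpha$.

\begin{lemma}[Rounding]\label{lem:round}
For every $M\succeq0$, we have $\sqrt{\Phi(M)/2}\le\sqrt{V_\alpha+\alpha\eta}+(\tr M)^{1/4}$.
\end{lemma}

\begin{proof}
For every hypothesis $h$ and every $\bu\in\R^p$, we have
\begin{equation}\label{eq:eachu}
\Pr_{h,\Dte}[h\ne f_\bu]\le(\SMAE_\alpha(\F,h))_++\alpha\eta+\alpha L\|\bu\| .
\end{equation}
If $\|\bu\|\le1/L$, this follows from (E1) and $\err(f_\bu)\le\eta+\Delta(f_\bu)$. Otherwise the right-hand side exceeds $1$.

Fix $R>1$. Let $\bg\sim\mathcal N(0,M)$, let $Y$ be an independent exponential variable with mean $1$, and put
\[
\bu=\frac{R\,\bg}{8\alpha L\sqrt Y}.
\]
Since $\E[Y^{-1/2}]=\sqrt\pi\le2$, we have $\alpha L\E\|\bu\|\le Rb$, where $b=\sqrt{\tr M}/4$.

Fix $\x$ with $q:=q_M(\x)>0$. By \eqref{eq:z}, the variable $\bu\cdot\psi(\x)$ is distributed as $s'R\sqrt q\,T$ for some positive number $s'\ge|s(\x)|$, where $T=g/\sqrt Y$. The variable $T$ has Student's distribution with two degrees of freedom. It is symmetric, and $\Pr[T>a]=\frac12(1-a/\sqrt{2+a^2})$. Hence $f_\bu(\x)$ takes \emph{each} of its two values with probability at least
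\[
\Pr[R\sqrt q\,T>1]=\frac12\Bigl(1-\frac1{\sqrt{1+2R^2q}}\Bigr)\ge\frac12\Bigl(1-\frac1R\Bigr)\min\{1,2q\}\ge\frac12\Bigl(1-\frac1R\Bigr)\varphi(q).
\]
The first inequality holds at $q=0$ and at $q=1/2$, and extends to all $q\ge0$ because its left-hand side is concave and increasing.

Since $h$ is independent of $\bu$, it disagrees with $f_\bu$ at $\x$ with at least this probability. Average \eqref{eq:eachu} over $\bu$ and take the infimum over $h$. With $V'=V_\alpha+\alpha\eta$, we obtain
\[
\frac{\Phi(M)}2\le\frac{R}{R-1}(V'+Rb)=V'+2b+(R-1)b+\frac{V'+b}{R-1}.
\]
The infimum over $R>1$ is $(\sqrt{V'+b}+\sqrt b)^2\le(\sqrt{V'}+2\sqrt b)^2$, and $2\sqrt b=(\tr M)^{1/4}$.
\end{proof}

Let $S$ be the test sample, and let $\Phi_S$ be the empirical version of $\Phi$. Let $v_S\in[0,1/2]$ be the smallest nonnegative number such that $\sqrt{\Phi_S(M)/2}\le\sqrt{v_S}+(\tr M)^{1/4}$ for all $M$. Squaring gives
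\begin{equation}\label{eq:envelope}
\Phi_S(M)\le2v_S+\xi(\tr M),\qquad\text{where }\xi(\tau)=4\sqrt{v_S}\,\tau^{1/4}+2\sqrt\tau .
\end{equation}
The second lemma shows that one can discard mass $2v_S$ once, and thereby remove the term $2v_S$ from this bound for all $M$ at the same time.

\begin{lemma}[One filter for all scales]\label{lem:filter}
In time $\poly(|S|,p/\kappa)$ we can compute $\tilde v\ge0$ with $|\tilde v-v_S|\le\kappa$, and a matrix $M_0\succeq0$, such that $\omega_0=(1-q_{M_0}^2)_+$ satisfies
\begin{enumerate}[label=\textnormal{(\roman*)},leftmargin=6ex]
\item $\E_S[1-\omega_0]=2v_S\pm O(\kappa)$;
\item $\E_S[\omega_0\min\{1,q_M\}]\le\xi(2\tr M)+O(\kappa)$ for every $M\succeq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each optimization below maximizes a concave, $\poly(B)$-Lipschitz function over positive semidefinite matrices of trace at most $1/\kappa$. Projected gradient ascent solves it to any inverse polynomial accuracy in polynomial time.

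Let $\Psi(\tau)=\max_{\tr M\le\tau}\Phi_S(M)$. Then $\sqrt{v_S}=\max_{0\le r\le1}(\sqrt{\Psi(r^4)/2}-r)$. Since $\Psi$ is nondecreasing, we obtain $\tilde v$ by evaluating this expression on a grid of values $r$ with spacing a small multiple of $\kappa$. The formula also shows that $\Psi(1)\ge2v_S$.

For $\Lambda\ge\kappa$, let
\[
G(\Lambda)=\max_{M\succeq0}\bigl(\Phi_S(M)-\Lambda\tr M\bigr).
\]
Every maximizer has $\Lambda\tr M\le1$, so $0\le G(\Lambda)-G((1+\kappa)\Lambda)\le\kappa$. Moreover, $G(\kappa)\ge2v_S-\kappa$, and $G(\Lambda)=0$ for $\Lambda\ge2B^2$. By scanning the values $\kappa(1+\kappa)^j$, we therefore find $\Lambda$ with $G(\Lambda)=2v_S\pm O(\kappa)$. Let $M_0$ attain $G(\Lambda)$ up to an additive error $\kappa^2$, and write $\tau_0=\tr M_0$ and $q_0=q_{M_0}$. Then
\begin{align}
\Phi_S(M_0)-\Lambda\tau_0&=2v_S\pm O(\kappa),\label{eq:value}\\
\Phi_S(M')-\Phi_S(M_0)&\le\Lambda(\tr M'-\tau_0)+\kappa^2\qquad\text{for all }M'\succeq0.\label{eq:opt}
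\end{align}

For every $q\ge0$ we have $\varphi((1\pm\kappa)q)\ge\varphi(q)\pm\kappa q\varphi'(q)-4\kappa^2$. This follows from smoothness when $q\le2$, and is trivial when $q>2$. Applying \eqref{eq:opt} to $M'=(1\pm\kappa)M_0$ thus gives $|\E_S[q_0\varphi'(q_0)]-\Lambda\tau_0|\le5\kappa$. A direct calculation shows that
\begin{equation}\label{eq:identity}
\omega_0=1-\varphi(q_0)+q_0\varphi'(q_0)\qquad\text{and}\qquad\omega_0\le\varphi'(q_0).
\end{equation}
Together with \eqref{eq:value}, this proves (i).

For (ii), fix $M$ and write $\tau=\tr M$, $q=q_M$ and $\bar q=\min\{1,q\}$.

\emph{Case 1: $\tau\ge\tau_0$.} Since $\varphi$ is concave and nondecreasing, and $\varphi(q_0+1)=1$, we have $(1-\varphi(q_0))\bar q\le\varphi(q_0+q)-\varphi(q_0)$. By \eqref{eq:identity},
\[
\omega_0\bar q\le\varphi(q_0+q)-\varphi(q_0)+q_0\varphi'(q_0)=\varphi(q_0+q)-(1-\omega_0).
\]
By (i) and \eqref{eq:envelope}, it follows that $\E_S[\omega_0\bar q]\le\Phi_S(M_0+M)-2v_S+O(\kappa)\le\xi(2\tau)+O(\kappa)$.

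\emph{Case 2: $\tau<\tau_0$.} We have $\varphi(q_0+\kappa q)\ge\varphi(q_0+\kappa\bar q)\ge\varphi(q_0)+\kappa\bar q\varphi'(q_0)-\kappa^2$. Applying \eqref{eq:opt} to $M'=M_0+\kappa M$ gives
\[
\E_S[\omega_0\bar q]\le\E_S[\varphi'(q_0)\bar q]\le\Lambda\tau+2\kappa .
\]
By \eqref{eq:value} and \eqref{eq:envelope}, we have $\Lambda\tau_0\le\xi(\tau_0)+O(\kappa)$. Since $\xi$ is concave and $\xi(0)=0$, we conclude that $\Lambda\tau\le(\tau/\tau_0)\xi(\tau_0)+O(\kappa)\le\xi(\tau)+O(\kappa)$.
\end{proof}

Although $M$ has about $p^2$ entries, a number of samples linear in $p$ suffices.

\begin{lemma}[Uniform convergence]\label{lem:uc}
For $|S|=O((p+\log(1/\delta))/\kappa^2)$, the following holds with probability at least $1-\delta$. For all $M,M_0\succeq0$, the averages over $S$ of $\varphi(q_M)$, of $(1-q_{M_0}^2)_+$, and of $(1-q_{M_0}^2)_+\min\{1,q_M\}$ are within $\kappa$ of their expectations under $\Dte$.
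\end{lemma}

\begin{proof}
With $\bg$ and $Y$ as in Lemma~\ref{lem:round}, we have
\[
(1+q_M)^{-1/2}=\E_{\bg}\bigl[e^{-(\bg\cdot\z)^2/2}\bigr]=\Pr_{\bg,Y}\bigl[|\bg\cdot\z|\le\sqrt{2Y}\bigr].
\]
These functions are averages of indicators of slabs in $\R^p$. Slabs have VC dimension $O(p)$, so the functions have Rademacher complexity $O(\sqrt{p/|S|})$. Each of $\varphi(q)$, $(1-q^2)_+$ and $\min\{1,q\}$ is $2$-Lipschitz and constant for $q\ge1$, and is therefore an $O(1)$-Lipschitz function of $(1+q)^{-1/2}$. The contraction principle gives the same bound for these three classes. It also covers their products, because $4ab=(a+b)^2-(a-b)^2$. The lemma follows from symmetrization and McDiarmid's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:post}]
Compute $\tilde v$ and $\omega_0$ by Lemma~\ref{lem:filter}, and output
\[
v=(\tilde v-\alpha\eta-2\kappa)_+,\qquad \omega=1-\frac v{\tilde v}(1-\omega_0),
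\]
where $v/\tilde v$ is read as $0$ if $\tilde v=0$. Assume the event of Lemma~\ref{lem:uc}.

By Lemma~\ref{lem:round}, every $M$ satisfies
\[
\Phi_S(M)/2\le\bigl(\sqrt{V_\alpha+\alpha\eta}+(\tr M)^{1/4}\bigr)^2+\kappa\le\bigl(\sqrt{V_\alpha+\alpha\eta+\kappa}+(\tr M)^{1/4}\bigr)^2 .
\]
Hence $v_S\le V_\alpha+\alpha\eta+\kappa$, which proves (a). By Lemma~\ref{lem:filter}(i), we have $\E_{\Dte}[1-\omega_0]\le2\tilde v+O(\kappa)$, which proves (b). Moreover, $\omega\ge\omega_0$ and
\begin{equation}\label{eq:shrink}
\E_{\Dte}[\omega-\omega_0]\le2(\tilde v-v)+O(\kappa)\le2\alpha\eta+O(\kappa).
\end{equation}

For (c), fix $f\in\F$ and note that $\Delta(f)\le\err(f)+\eta$. If $\Delta(f)\ge1/L$, then $e_f\ge1$ and there is nothing to prove. Otherwise, let $M_f=(8\alpha L)^2N_f+I/B^2$, so that $\sqrt{\tr M_f}\le8e_f+\kappa^2$. We claim that $q_{M_f}(\x)\ge1$ whenever $f(\x)\ne\hat f(\x)$. If the maximum in \eqref{eq:z} is attained by its first term, this follows from (E2). If not, it follows from $\|\z(\x)\|=B$. Lemma~\ref{lem:filter}(ii) and \eqref{eq:shrink} now give
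\[
\E_{\Dte}\bigl[\omega\cdot\one\{\hat f\ne f\}\bigr]\le\xi(2\tr M_f)+2\alpha\eta+O(\kappa)=O\bigl(\sqrt{v_Se_f}+e_f+\kappa\bigr).
\]
Since $v_S\le v+e_f+3\kappa$, this is $O(\sqrt{v\,e_f}+e_f+\kappa)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Using Theorem~\ref{thm:train} and a fresh labeled sample, find $\hat f$ and $\eta$ with $\err(\hat f)\le\eta\le O(\opt)+\eps^2/\alpha$. Apply Theorem~\ref{thm:post} with the chart of Proposition~\ref{prop:homog}. Every $f\in\F$ has $e_f=O(\alpha\,\err(f)+\eps^2)$, and therefore
\[
\Pr_{h_\omega,\Dte}[h_\omega\ne f]=\tfrac12\E_{\Dte}[1-\omega]+\E_{\Dte}\bigl[\omega\cdot\one\{\hat f\ne f\}\bigr]\le v+O\bigl(\sqrt{v\alpha\,\err(f)}+\alpha\,\err(f)+\eps\bigr).
\]
Add $\Pr_{\Dtej}[y\ne f(\x)]$, let $f$ approach the infimum that defines $\lambda_\alpha$, and rescale $\eps$ and $\delta$.
\end{proof}

\paragraph{Computational Complexity Lower Bounds}
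We reduce from the following geometric problem. Its hardness is proved in Appendix~\ref{app:gap}.

\begin{lemma}\label{lem:gap}
There is a universal constant $c_1>0$ such that, for every constant $\Gamma\ge1$, it is NP-hard to distinguish the following two cases for a given list $Z$ of rational vectors.
\begin{enumerate}[leftmargin=8ex]
\item[\textnormal{YES:}] There are unit vectors $\ba_0,\ba_1,\ba_2$ such that each $\z\in Z$ has $\ba_j\cdot\z<-1/2$ for exactly two values of $j$.
\item[\textnormal{NO:}] Every $\ba$ with $\|\ba\|\le\Gamma$ satisfies $\Pr_{\z\in Z}[\ba\cdot\z<-1/2]\le\frac12-\frac{c_1}{1+\|\ba\|}$.
\end{enumerate}
\end{lemma}

We place the points of $Z$ just on the positive side of the training halfspace. In the YES case, a near-optimal hypothesis has to label almost half of them negative. In the NO case, $V$ is smaller, and labeling that many points negative is too costly.

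\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $Z\subseteq\R^n$ be an instance of Lemma~\ref{lem:gap} with $\Gamma=16\nu/t$. Let $d=n+2$, and write points as $\x=(x_0,\x',x_*)\in\R\times\R^n\times\R$. The training distribution is the standard Gaussian, labeled by $f^\star(\x)=\sign(x_0)$. Define $b$ by $\Pr[|g|\le b]=2\nu$, so that $2\nu\le b\le4\nu$. A sample from $\Dte$ is
\begin{itemize}
\item a standard Gaussian conditioned on $|x_0|>b$, with probability $1-2\nu$;
\item the point $\mathbf e_*=(0,\mathbf 0,1)$, with probability $\nu$;
\item a \emph{gadget point} $(t/2,\z,0)$ for a uniformly random $\z\in Z$, with probability $\nu$.
\end{itemize}
Consider the hypothesis that guesses at random when $|x_0|\le b$ and follows $f^\star$ elsewhere. Its disagreement with any $f$ under $\Dte$ is at most $\nu+\err(f)$. Hence $V\le\nu$ in both cases.

\emph{The value of $V$ in the NO case.} Let $h_0$ guess at random on $\mathbf e_*$ and follow $f^\star$ elsewhere. Let $f\in\F$ form an angle $\theta$ with $f^\star$, and let $F$ be the fraction of gadget points that $f$ labels $-1$. Define
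\[
H(\theta)=\Pr\bigl[\,|x_0|\cos\theta+g\sin\theta<0\ \big|\ |x_0|\le b\,\bigr],
\]
where $x_0$ and $g$ are independent standard Gaussians. The first component of $\Dte$ contributes $\err(f)-2\nu H(\theta)$ to the disagreement between $h_0$ and $f$. Therefore
\begin{equation}\label{eq:no}
\Pr_{h_0,\Dte}[h_0\ne f]-\err(f)=\nu\bigl(\tfrac12+F-2H(\theta)\bigr).
\end{equation}
The function $H$ is nondecreasing. Since the density of $|x_0|$ is decreasing, for $\theta\le\arctan(4b)$ we have
\[
H(\theta)\ge\Pr\bigl[|x_0|\le\tfrac14\tan\theta\ \big|\ |x_0|\le b\bigr]\cdot\Pr\bigl[g<-\tfrac14\bigr]\ge0.4\cdot\frac{\tan\theta}{4b}.
\]
If $\theta\ge\arctan(4b)$, then $H(\theta)\ge0.4$ and \eqref{eq:no} is at most $0.7\nu$. Otherwise, scale the normal of $f$ to the form $(1,t\ba,w_*)$. Then $t\|\ba\|\le\tan\theta\le16\nu$, so $\|\ba\|\le\Gamma$. We also have $F=\Pr_{\z\in Z}[\ba\cdot\z<-1/2]$ and $2\nu H(\theta)\ge t\|\ba\|/20$. By the AM--GM inequality, \eqref{eq:no} is at most
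\[
\nu-\frac{c_1\nu}{1+\|\ba\|}-\frac{t\|\ba\|}{20}\le\nu+\frac t{20}-\sqrt{c_1\nu t/5}.
\]
Since $t\le c\nu$, both bounds are at most $\nu-5c\sqrt{\nu t}$ when $c$ is small enough. Thus $V\le\nu-5c\sqrt{\nu t}$ in the NO case.

\emph{Reading the answer from the hypothesis.} Run the supposed algorithm to obtain $h$, and let $P$ be the probability that $h$ outputs $-1$ on a random gadget point. We consider test labels given by halfspaces with normal $(1,t\ba,\pm t)$, where $\|\ba\|\le1$. Each such labeling has $\lambda\le\sqrt2\,t/\pi\le t$. The input of the algorithm does not depend on the test labels. So, for any six fixed labelings of this form, its guarantee holds for all six with probability at least $0.94$. The two signs give opposite labels to $\mathbf e_*$, so this point contributes exactly $\nu/2$ to the error of $h$ averaged over the sign.

In the NO case, use the two labelings with $\ba=0$. They label all gadget points $+1$, so
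\[
\frac\nu2+\nu P\le V+c\sqrt{\nu t}\le\nu-4c\sqrt{\nu t},\qquad\text{that is,}\qquad P\le\frac12-4c\sqrt{t/\nu}.
\]
In the YES case, use the six labelings with $\ba\in\{\ba_0,\ba_1,\ba_2\}$. Each gadget point is labeled $-1$ by two thirds of them, so
\[
\frac\nu2+\nu\Bigl(\frac23(1-P)+\frac13P\Bigr)\le\nu+c\sqrt{\nu t},\qquad\text{that is,}\qquad P\ge\frac12-3c\sqrt{t/\nu}.
\]
The gap between the two bounds is a positive constant. Estimating $P$ by sampling therefore decides the problem of Lemma~\ref{lem:gap} with probability at least $0.9$.
\end{proof}

\begin{remark}
The reduction never estimates the error of $h$. It has no way of doing so, since the relevant test labels depend on the NP witness. In ordinary agnostic learning, by contrast, the error of a hypothesis can be estimated from the learner's own input.
\end{remark}

\subsection{Agnostic TDS Learning}

Accepting if and only if $v\le\beta$ gives a TDS learner that rejects only when the benchmark $\beta$ is unattainable by any hypothesis.

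\begin{corollary}\label{cor:tds}
In the setting of Theorem~\ref{thm:main}, and with the same resources, for every $\beta\ge0$ there is an algorithm that either rejects or outputs a hypothesis, and satisfies the following with probability at least $1-\delta$.
\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=6ex]
\item (soundness) If it accepts, then the test error is at most $\beta+O(\sqrt{\beta\lambda_\alpha}+\lambda_\alpha)+\eps$.
\item (completeness) If some hypothesis $h$ has $\SMAE_\alpha(\F,h)\le\beta$, then it accepts.
\end{enumerate}
\end{corollary}

By the discussion after Definition~\ref{def:V}, this learner accepts every test marginal within total variation distance $\beta$ of $\Dtr$. For a large enough constant $\alpha$, it also accepts every isotropic log-concave test marginal. Table~\ref{tab:tds} compares the case $\beta=0$, $\alpha=O(1)$ with earlier work.

\begin{table}[h]
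\centering\small
\setlength{\tabcolsep}{4pt}
\begin{tabular}{ccccc}
\toprule
\textbf{Work}&\textbf{Training Marginal}&\textbf{Must Accept}&\textbf{Error}&\textbf{Time}\\
\midrule
\cite{KSV24a}&log-concave&$\Dte=\Dtr$&$O(\lambda)+\eps$&$\poly(d/\eps)$\\
\midrule
\cite{Sta26}&Gaussian&$\Dte=\Dtr$&$\lambda+\eps$&$d^{\tilde O(1/\eps^2)}$\\
\midrule
\cite{CKK24}&Gaussian&\begin{tabular}{c}bounded fourth moments\\ and projected densities\end{tabular}&$\eps$, if $\lambda=0$&$\poly(d)2^{O(1/\eps)}$\\
\midrule
This work&log-concave&every $\Dte$ with $V_\alpha=0$&$O(\lambda)+\eps$&$\poly(d/\eps)$\\
\bottomrule
\end{tabular}
\caption{TDS learning guarantees, specialized to homogeneous halfspaces and isotropic training marginals.}
\label{tab:tds}
\end{table}

One can also abstain on $\x$ with probability $1-\omega(\x)$ instead of guessing. In PQ learning \cite{GKKM20,GSSV24,CGK26}, the abstention rate on the test marginal is bounded through total variation distance, which can equal $1$ for a harmless shift. Our rate is bounded by that of the best selective classifier for the given instance.

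\begin{corollary}\label{cor:abstain}
In the setting of Theorem~\ref{thm:main}, with probability at least $1-\delta$,
\[
\E_{\Dtej}\bigl[\omega(\x)\one\{\hat f(\x)\ne y\}\bigr]\le O\bigl(\sqrt{v\lambda_\alpha}+\lambda_\alpha\bigr)+\eps
\qquad\text{and}\qquad\E_{\Dte}[1-\omega]\le\E_{\Dte}[1-\omega']+\eps
\]
for every selective classifier $(h',\omega')$ that satisfies $\E_{\Dte}[\omega'\cdot\one\{h'\ne f\}]\le\alpha\,\err(f)$ for all $f\in\F$.
\end{corollary}

\begin{proof}
The first bound follows from Theorem~\ref{thm:post}(c), as in the proof of Theorem~\ref{thm:main}. Replacing the abstentions of $(h',\omega')$ by random guesses shows that $V_\alpha\le\frac12\E_{\Dte}[1-\omega']$. The second bound then follows from parts (a) and (b).
\end{proof}

\paragraph{General Halfspaces and Intersections}
Let $\F_k$ be the class of functions $\sign(\min_{i\in[k]}\ell_i)$, where each $\ell_i$ is an affine function whose linear part is a unit vector. We call such a function \emph{$r$-nondegenerate} if, under $\Dtr$, it is positive with probability at least $r$ and each constraint is the only violated one with probability at least $r$. We prove the following in Appendix~\ref{app:poly}. A related boundary recovery result for Gaussian marginals appears in \cite{CKK24}.

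\begin{proposition}\label{prop:poly}
If $\Dtr$ is isotropic log-concave, then every $r$-nondegenerate $\hat f\in\F_k$ has an $L$-chart with $p=d+1$, where $L$ depends only on $k$ and $r$.
\end{proposition}

Theorem~\ref{thm:post} therefore adapts any trained nondegenerate intersection $\hat f$ to an arbitrary test marginal in polynomial time. The resulting test error is $v+O_{k,r}(\sqrt{v\lambda'}+\lambda')+\eps$, where $v\le V_\alpha$ and $\lambda'=\lambda_\alpha+\alpha\,\err(\hat f)$. The competitors range over all of $\F_k$, including its degenerate members. For $k=1$, the training phase is efficient as well.

\begin{corollary}
Theorem~\ref{thm:main} and Corollaries~\ref{cor:tds} and~\ref{cor:abstain} hold for the class of all halfspaces, provided that each training label has probability at least a given constant $r>0$. The hidden constants in the error bounds then depend on $r$.
\end{corollary}

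\begin{proof}
Use Theorem~\ref{thm:train} to find $\hat f$ and $\eta$ with $\err(\hat f)\le\eta\le O(\opt)+\min\{\eps^2/\alpha,r/4\}$. If $\eta\le r/2$, then $\hat f$ is $(r/2)$-nondegenerate, and we proceed as before with the chart of Proposition~\ref{prop:poly}. Otherwise $\lambda_\alpha\ge\opt=\Omega(r)$, and the output $v=0$, $\omega\equiv1$ satisfies all the bounds trivially.
\end{proof}

Some dependence on $r$ is to be expected. Without a balance condition, even realizable TDS learning of Gaussian halfspaces has superpolynomial statistical query complexity \cite{KSV24b}.

\section*{Statement of AI Usage}
The results and the text of this paper were produced by an AI system, with \cite{Sta26} as the starting point.

\appendix

\section{Proof of Lemma~\ref{lem:gap}}\label{app:gap}

An instance of Smooth Label Cover consists of a regular graph on a vertex set $U$ and, for each edge $e$ and each endpoint $u$ of $e$, a map $\pi_{eu}:[m]\to[m']$. An assignment $\sigma:U\to[m]$ satisfies the edge $e=(u,w)$ if $\pi_{eu}(\sigma(u))=\pi_{ew}(\sigma(w))$.

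\begin{theorem}[{\cite{GRSW16}; see Theorem 2.1 in the arXiv version of \cite{BRS17}}]\label{thm:lc}
For all $\zeta,\gamma>0$ there are integers $m,m'$ depending on $\zeta$ and $\gamma$, and an integer $J$ depending only on $\zeta$, such that the following holds. It is NP-hard to distinguish instances in which some assignment satisfies all edges from instances in which every assignment satisfies less than a $\zeta$ fraction of them. This is true even for instances with the following properties.
\begin{enumerate}
\item For every vertex $u$ and all $i\ne i'$, a random edge $e$ at $u$ has $\Pr[\pi_{eu}(i)=\pi_{eu}(i')]\le\gamma$.
\item Every preimage $\pi_{eu}^{-1}(j)$ has at most $J$ elements.
\item Every set that contains a $\beta$ fraction of the vertices induces at least a $\beta^2/2$ fraction of the edges.
\end{enumerate}
\end{theorem}

The subspace and the decoding argument below are those of \cite{GRSW16,BRS17}. We include the argument in the form that we need.

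\paragraph{The reduction}
Let $\beta\in(0,1)$ be sufficiently small in terms of $\Gamma$. Set $\zeta=\beta^{10}/64$, which determines $J$. Then set $K=16J^2/\beta^4$ and $\gamma=\beta^2/(4K^2)$. Given an instance of Theorem~\ref{thm:lc}, let $\mathcal H$ be the space of all $\ba=(a_u)_{u\in U}$ with $a_u\in\mathbb C^m$ such that
\begin{equation}\label{eq:fold}
\sum_{i\in\pi_{eu}^{-1}(j)}a_u(i)=\sum_{i\in\pi_{ew}^{-1}(j)}a_w(i)\qquad\text{for every edge }e=(u,w)\text{ and every }j\in[m'].
\end{equation}
We view $\mathcal H$ as a real Euclidean space with $\|\ba\|^2=\E_{u\in U}\|a_u\|_2^2$, and identify it with $\R^n$ through an orthonormal basis.

Let $\varpi=e^{2\pi\mathrm i/3}$. For each $u\in U$ and $\chi\in\{1,\varpi,\varpi^2\}^m$, consider the real linear functional
\[
X_{u,\chi}(\ba)=2\operatorname{Re}\sum_{i\in[m]}a_u(i)\chi_i .
\]
We add to $Z$ a rational vector $\z_{u,\chi}$ within distance $1/(4\Gamma)$ of the vector that represents this functional. Then $|\ba\cdot\z_{u,\chi}-X_{u,\chi}(\ba)|\le1/4$ whenever $\|\ba\|\le\Gamma$. Since $m$ is a constant, the reduction runs in polynomial time.

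\paragraph{The YES case}
Let $\sigma$ satisfy all edges, and let $a_u$ be the standard basis vector indexed by $\sigma(u)$. Then $\ba_j=\varpi^j\ba$ is a unit vector in $\mathcal H$ for $j=0,1,2$. For every $u$ and $\chi$, the three values $X_{u,\chi}(\ba_j)=2\operatorname{Re}(\varpi^j\chi_{\sigma(u)})$ are $2,-1,-1$ in some order. Hence exactly two of the numbers $\ba_j\cdot\z_{u,\chi}$ are below $-1/2$.

\paragraph{The NO case}
Fix $\ba\in\mathcal H$ with $\|\ba\|\le\Gamma$, and let
\[
U_0=\{u\in U:\ \|a_u\|_2\le1/\beta\text{ and }\|a_u\|_\infty\ge\beta\}.
\]
We claim that $|U_0|<\beta|U|$. Suppose otherwise. For $u\in U_0$, let $A_u=\{i:|a_u(i)|\ge\beta/2\}$ and $A'_u=\{i:|a_u(i)|\ge\beta/(4J)\}$. Then $1\le|A_u|\le4/\beta^4$ and $|A'_u|\le K$. Call an edge $e=(u,w)$ inside $U_0$ \emph{good} if $\pi_{eu}$ is injective on $A'_u$ and $\pi_{ew}$ is injective on $A'_w$. By properties 1 and 3, at least a $\beta^2/2-\gamma K^2=\beta^2/4$ fraction of all edges are good.

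Consider a good edge $e=(u,w)$. Choose $i$ with $|a_u(i)|\ge\beta$, and let $j=\pi_{eu}(i)$. The other terms on the left of \eqref{eq:fold} lie outside $A'_u$, so that side has modulus at least $3\beta/4$. On the right, at most one index lies in $A'_w$, and the remaining terms contribute at most $\beta/4$. Hence some $i'\in\pi_{ew}^{-1}(j)$ lies in $A_w$. Now assign to each $u\in U_0$ an independent, uniformly random label from $A_u$. Each good edge is satisfied with probability at least $\beta^8/16$. So some assignment satisfies at least a $\beta^{10}/64=\zeta$ fraction of the edges. This contradiction proves the claim.

By Markov's inequality, at most a $\Gamma^2\beta^2$ fraction of the vertices have $\|a_u\|_2>1/\beta$. Thus all but a $\beta+\Gamma^2\beta^2$ fraction have $\|a_u\|_\infty<\beta$. Fix such a vertex $u$. For a uniformly random $\chi$, the variable $X_{u,\chi}(\ba)$ is a sum of independent centered terms, each bounded by $2\beta$, and it has variance $2\|a_u\|_2^2$. Therefore
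\[
\Pr_\chi\bigl[X_{u,\chi}(\ba)<-\tfrac14\bigr]\le\Pr\bigl[\sqrt2\,\|a_u\|_2\,g<-\tfrac14\bigr]+O(\sqrt\beta).
\]
This follows from the Berry--Esseen theorem if $\|a_u\|_2\ge\sqrt\beta$, and from Chebyshev's inequality otherwise.

The Gaussian probability on the right is at most $1/2$ for every $u\in U$. At least three quarters of the vertices have $\|a_u\|_2\le2\|\ba\|$, and for these it is at most $1/2-\Omega(1/(1+\|\ba\|))$. Averaging over $u$, we obtain, for a universal constant $c_1>0$,
\[
\Pr_{\z\in Z}\bigl[\ba\cdot\z<-\tfrac12\bigr]\le\Pr_{u,\chi}\bigl[X_{u,\chi}(\ba)<-\tfrac14\bigr]\le\frac12-\frac{2c_1}{1+\|\ba\|}+O(\sqrt\beta)+\Gamma^2\beta^2 .
\]
We choose $\beta$ so that the last two terms add up to at most $c_1/(1+\Gamma)$. \qed

\section{Proof of Proposition~\ref{prop:poly}}\label{app:poly}

Let $\hat f=\sign(\min_i\ell_i)$, and take $s=\min_i\ell_i$ and $\psi(\x)=(\x,1)$. All constants in this appendix depend only on $k$ and $r$.

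\paragraph{Condition (E1)}
If $\|\bu\|\le1/2$, then each function $\ell_i+\bu\cdot\psi$ has a nonzero linear part, so $f_\bu=\sign(\min_i(\ell_i+\bu\cdot\psi))$ lies in $\F_k$. If $f_\bu(\x)\ne\hat f(\x)$, then $|\ell_i(\x)|\le|\bu\cdot\psi(\x)|$ for some $i$. Fix $i$, and project onto a plane that contains the linear parts of $\ell_i$ and $\bu\cdot\psi$. In this plane, the event implies $|\ell_i(\x)|\le\|\bu\|(1+\|\x\|)$. Summing over the annuli $j\le\|\x\|<j+1$ and using Fact~\ref{fact:lc}, its probability is at most
\[
\sum_{j\ge0}Ae^{-j/A}\cdot4(j+2)^2\|\bu\|=O(\|\bu\|).
\]

\paragraph{Condition (E2)}
Let $f=\sign(\min_{j\in[k]}m_j)\in\F_k$, and let $\Delta(f)<\Delta<1/L$, where $L$ is a sufficiently large constant. We work in a subspace of dimension between $2$ and $2k$ that contains the linear parts of all $\ell_i$ and $m_j$. Let $\mu$ be the density of the training marginal on this subspace.

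We first find a cylinder around each facet of $\hat f$ on which $\mu$ is bounded below. By Fact~\ref{fact:lc}, for a small constant $c_0>0$, the convex set $K=\{\mu\ge c_0\}$ has probability at least $1-r/2$ and lies within distance $O(1)$ of the origin. Fix $i$, and let $K_i=K\cap\{\ell_j\ge0\text{ for all }j\ne i\}$. By nondegeneracy, the convex sets $K_i\cap\{\ell_i\ge0\}$ and $K_i\cap\{\ell_i<0\}$ have probability at least $r/2$. They thus have volume $\Omega(1)$ and diameter $O(1)$, so each contains a ball of some constant radius $2\rho$. By convexity, $K_i$ contains a ball of radius $2\rho$ centered at a point $\bp_i$ with $\ell_i(\bp_i)=0$.

Let $E$ be the ball of radius $\rho$ around $\bp_i$ inside the hyperplane $\{\ell_i=0\}$. We use coordinates $(\x',t)$, where $\x'$ is the projection of $\x$ onto this hyperplane and $t=\ell_i(\x)$. On the cylinder $E\times[-\rho,\rho]$ we have $\hat f=\sign(t)$ and $\mu\ge c_0$. So the part of the cylinder on which $f\ne\sign(t)$ has volume at most $\Delta/c_0$.

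Next we show that some constraint of $f$ is close to $\ell_i$. Choose $\eta=\Theta(\Delta)$ so that the slab $E\times[-\eta,0)$ has volume $2\Delta/c_0$. We have $\eta\le\rho$ because $L$ is large. Then $f=-1$ on at least half of the slab, so some $m\in\{m_1,\dots,m_k\}$ is negative on at least a $1/(2k)$ fraction of it. Write $m(\x)=m^\circ(\x')+\beta t$, where $m^\circ$ is affine and $|\beta|\le1$. Then $m^\circ<\eta$ on at least a $1/(2k)$ fraction of $E$.

Let $\sigma=\max_E|m^\circ|$, and let $c_2>0$ be a small constant. We claim that $\sigma=O(\Delta)$. This is clear if $c_2\sigma<\eta$, so suppose that $c_2\sigma\ge\eta$. If $\rho\|\nabla m^\circ\|\le\sigma/4$, then $|m^\circ|\ge\sigma/2$ on all of $E$. Otherwise, the set $\{|m^\circ|\le c_2\sigma\}$ is a slab of width at most $8c_2\rho$. In both cases this set covers at most a $1/(4k)$ fraction of $E$. Hence $m^\circ<-c_2\sigma$ on at least a $1/(4k)$ fraction of $E$. Above these points, $f=-1\ne\sign(t)$ for $0\le t\le\min\{c_2\sigma,\rho\}$. It follows that $\min\{c_2\sigma,\rho\}=O(\Delta)$, which proves the claim because $L$ is large.

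Since $\rho=\Omega(1)$ and $\|\bp_i\|=O(1)$, the affine function $\x\mapsto m^\circ(\x')$ has a coefficient vector of norm $O(\Delta)$. The linear part of $m$ is a unit vector, so $|\beta|=1-O(\Delta)$. Moreover $\beta>0$, since otherwise $m$ would be negative on all of $E\times[\rho/2,\rho]$. We conclude that $m=\ell_i+\bu_i\cdot\psi$ with $\|\bu_i\|=O(\Delta)$.

For $i'\ne i$ we have $\ell_{i'}(\bp_i)\ge2\rho$, while $\ell_i(\bp_i)=0$. So different indices $i$ are matched to different constraints of $f$, and all $k$ constraints are used. Thus $f=\sign(\min_i(\ell_i+\bu_i\cdot\psi))$. If $f(\x)\ne\hat f(\x)$, then $|s(\x)|\le\max_i|\bu_i\cdot\psi(\x)|$, so we may take $N_f=\sum_i\bu_i\bu_i^\top$. There are only finitely many possible matchings, so letting $\Delta$ decrease to $\Delta(f)$ gives $\sqrt{\tr N_f}=O(\Delta(f))$. \qed

\end{document}
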